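\documentclass[onecolumn,amsmath,amssymb,10pt,a4paper]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Intrinsic noise sets the worst-case speed of learning in zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling noise is usually seen as an obstacle to learning a Nash equilibrium. We study two logit learners with fixed response sensitivity and no memory loss, who start from uniform strategies, play a zero-sum game, and adapt once every $N$ rounds. After $T$ adaptation events the expected Nash gap of their time-averaged play is $O\big(p\,(N\ln(NT+1)/T)^{1/3}\big)$ in every $p\times p$ game with bounded payoffs. Our main result is that both exponents are sharp. For every $\delta>0$ there is a size $p$ such that, for all large $T$ and all $N$, some $p\times p$ game depending on $N$ and $T$ has expected gap at least $T^{-\delta}\min(1,N/T)^{1/3}$. This includes noise-free learning, $N=\infty$, which is the multiplicative weights algorithm with a constant step. Its worst-case convergence time is therefore not polynomial in the size of the game and the inverse accuracy, whereas that of learning with any fixed batch size is.
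\end{abstract}

\maketitle

Noise that originates in the discreteness of a system can change its long-run behaviour, for instance by sustaining cycles in populations \cite{mckane}. Galla \cite{galla} showed that learning in games has its own form of this noise. Players see only a finite batch of $N$ moves of their opponent before they adapt, and $N$ takes the role of a population size. He expected that imperfect sampling would make Nash equilibria harder to retrieve. For the strategies in current use, rigorous results support this view \cite{bnp,mps}.

Here we ask how the batch size affects the speed at which the {\em average} play approaches equilibrium in zero-sum games. We determine the worst-case rate, up to arbitrarily small powers of time, for all batch sizes. The answer goes in the opposite direction. The worst-case number of adaptation events needed for accuracy $\epsilon$ scales as $N/\epsilon^3$, and without noise there is no polynomial bound.

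If the sensitivity is tuned to the time horizon, regret bounds give the rate $T^{-1/2}$ \cite{fs}. They give no convergence at fixed sensitivity. For that case Bailey and Piliouras obtained the rate $T^{-1/2}$ for gradient descent in $2\times2$ games \cite{bp}, and simulations of sampled logit learning in random games suggested a similar rate \cite{bnp}. At infinite sensitivity one has fictitious play, which converges \cite{robinson} but can be slow \cite{dp,wang,alw}. Those slow examples use exact best responses. We take from them the idea of nested cycles, in particular from Wang \cite{wang}. The main difficulty is to build nested cycles that survive smoothing, and that withstand sampling noise for almost as long as any cycle can.

Consider players $X$ and $Y$ with $p$ pure strategies each. Player $X$ receives $A_{ij}\in[-1,1]$, and $Y$ receives $-A_{ij}$. As in \cite{galla} they keep valuations $q,r\in\mathbb R^p$ and play $x_i\propto e^{\Gamma q_i}$, $y_j\propto e^{\Gamma r_j}$, with $0<\Gamma<\infty$ fixed. In step $t$ they play $N$ independent rounds, with empirical frequencies $u_t$ and $v_t$, and then update
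\be
q_{t+1}=q_t+Av_t,\qquad r_{t+1}=r_t-A^{\sf T}u_t,\qquad q_0=r_0=0 .
\ee
For $N=\infty$ we set $u_t=x_t$ and $v_t=y_t$. The Nash gap of the averages $\bar u,\bar v$ over $T$ steps is
\be
{\cal G}_T=\max_i(A\bar v)_i-\min_j(A^{\sf T}\bar u)_j=(\max q_T+\max r_T)/T .
\ee
It is non-negative and vanishes exactly at equilibrium, and $T{\cal G}_T$ is the sum of the two players' regrets.

\head{Theorem 1.} {\em There is a constant $C$, depending only on $\Gamma$, such that for every $p\times p$ game, every finite $N$ and every $T\ge1$,}
\be
\E\,{\cal G}_T\le C\,p\left(\frac{N\ln(NT+1)}{T}\right)^{1/3}.
\ee

\head{Theorem 2.} {\em Fix $\Gamma$ and $0<\delta<1$. There are $p=2^{O(1/\delta)}$ and $T_0$ such that, for every $T\ge T_0$ and every $N\in\{1,2,\dots,\infty\}$, some $p\times p$ game satisfies}
\be
\E\,{\cal G}_T\ge T^{-\delta}\min(1,N/T)^{1/3}.
\ee

In both proofs we absorb $\Gamma$ into the payoffs, so that $|A_{ij}|\le\Gamma$. We write $z=(q,r)$, $V=(u,v)$ and $z_{t+1}=z_t+JV_t$, where $J$ is antisymmetric. The function $H(z)=\ln\sum_ie^{q_i}+\ln\sum_je^{r_j}$ has gradient $\sigma=(x,y)$ and satisfies
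\be\label{eq:H}
T{\cal G}_T\le H(z_T)\le T{\cal G}_T+2\ln p .
\ee
By convexity and $\sigma\cdot J\sigma=0$, $H(z_t)$ is a non-negative submartingale. The symbol $\lesssim$ hides constants.

\head{Proof of Theorem 1.} Noise-free learning expands volume \cite{cp}. We use a stochastic counterpart: frequent changes of strategy produce entropy, and only a logarithmic amount of entropy is available.

Let $D(z,z')=H(z)-H(z')-\sigma(z')\cdot(z-z')$. A bounded shift of the valuations changes logit probabilities by bounded factors. Hence, for bounded $z-z'$, both $D(z,z')$ and $(\sigma(z)-\sigma(z'))\cdot(z-z')$ are comparable to $\Var_x(q-q')+\Var_y(r-r')$. Moreover $|(x-x')\cdot w|^2\lesssim\Var_x(q-q')\Var_x(w)$ for any vector $w$.

For an integer $L\ge1$ let $y^L$ be the logit strategy of $r/L$, so that $y_j\le p\,y_j^L$. Define
\[
{\cal F}=\sum_jy^L_j\,\Var_x\big(A(e_j-y^L)\big)=\tfrac14\sum x_ix_{i'}y^L_jy^L_{j'}(A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'})^2 .
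\]
Let $S_t\le2p\ln(Nt+1)$ be the Shannon entropy of $z_t$. We first show that
\be\label{eq:entropy}
\E\,{\cal F}(z_t)\lesssim pNL^2\,(S_{t+1}-S_t).
\ee

Write $z=z_t$ and $V=V_t$. The law of the batch is $P(V|z)=c(V)e^{N(V\cdot z-H(z))}$. The pairs $(z_t,V)$ and $(z_{t+1},V)$ determine each other. Gibbs' inequality therefore gives $S_{t+1}-S_t\ge\E\ln[P(V|z')/P(V|z)]$ for any function $z'$ of $z_{t+1}$.

By Brouwer's theorem there is $\hat z$ with $\hat z+J\sigma(\hat z)=z_{t+1}$. Then $\hat z-z=J(V-\hat\sigma)$ is bounded and orthogonal to $V-\hat\sigma$. Put $w=y^L-y$ and $z'=\hat z-\vartheta(Aw(\hat r),0)$, with $\vartheta$ small. We obtain
\be\label{eq:gibbs}
(S_{t+1}-S_t)/N\ge\E\big[D(z,\hat z)+\vartheta(\hat r-r)\cdot w(\hat r)-D(z',\hat z)\big].
\ee
By convexity $\Var_x(Aw)\le p{\cal F}$, so the last term is $O(\vartheta^2p{\cal F})$. Abbreviate $D=D(z,\hat z)$ and split
\[
(\hat r-r)\cdot w(\hat r)=(\hat r-r)\cdot(\hat y^L-y^L)-(\hat r-r)\cdot(\hat y-y)-(u-\hat x)\cdot Aw(r).
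\]
The first part is $\gtrsim L^{-1}\Var_{y^L}(A^{\sf T}(u-x))-O(D)$, and this variance has conditional mean ${\cal F}/N$. The second part is $O(D)$. In the third we may replace $u$ by its conditional mean $x$, which leaves $O(\sqrt{pD{\cal F}})$. The right side of (\ref{eq:gibbs}) is thus at least $[c\vartheta/(NL)-C\vartheta^2p]\,\E{\cal F}$. Taking $\vartheta$ to be a small multiple of $1/(pNL)$ proves (\ref{eq:entropy}).

Now let $b_t=(x_{t+1}-x_t)\cdot Av_t$. By convexity, $\E[H(z_{t+1})-H(z_t)]$ is at most $\E b_t$ plus the analogous term for $Y$. Cut time into blocks of length $L$, and let $j$ maximise $r$ at the start of a block. Throughout that block $y_j^L\gtrsim1/p$, and so $\E\Var_x(A(v_t-e_j))\lesssim p\,\E{\cal F}$. Also
\[
b_t\le(x_{t+1}-x_t)\cdot Ae_j+b_t/2+C\,\Var_x(A(v_t-e_j)).
\]
The first term telescopes over the block. With (\ref{eq:entropy}),
\[
\E H(z_T)\lesssim1+\ln p+T/L+p^3NL^2\ln(NT+1).
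\]
Choose $L=\lfloor(T/(p^3N\ln(NT+1)))^{1/3}\rfloor$. If this is zero, the claim follows from ${\cal G}_T\le2$. \hfill$\square$

\medskip
We turn to Theorem 2 and first describe the mechanism. Each switch between pure strategies adds a fixed amount of regret. A cycle that switches every $\rho$ steps therefore maintains a gap of order $1/\rho$. An isolated cycle spirals outwards and slows down. We prevent this by locking it to a slower cycle, which removes the energy it gains and passes it on to a still slower one. This resembles phase stability and alternating-gradient focusing in particle accelerators \cite{acc}. The lock holds until the accumulated noise $\sqrt{T/(\rho N)}$ reaches $\rho$, which suggests $\rho^3=T/N$.

To make this precise, fix $K$ and consider spins $a_j,b_j=\pm1$ with fields $\xi_j,\zeta_j$ on levels $j=1,\dots,K$:
\be\label{eq:chain}
\dot\xi_j=b_j+\varepsilon_jb_{j+1},\qquad\dot\zeta_j=-a_j-\varepsilon_{j-1}a_{j-1},\qquad\varepsilon_0=\varepsilon_K=0 .
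\ee
A spin flips a short time, its {\em delay}, after its field crosses zero. Without delays this is a piecewise linear Hamiltonian flow of the kind that describes fictitious play \cite{ovs}. Two spins are {\em neighbours} if each drives the field of the other. From now on $z=(\xi,\zeta)$ denotes the state of this chain.

We start from $a_j=-1$, $b_j=1$, and prescribe the order of flips by repeating a word $\Pi_K$, where
\[
\Pi_1=({\sf a}_1{\sf b}_1)^2,\qquad\Pi_{k+1}=(\Pi_k^{\,n_k}\,{\sf a}_{k+1}{\sf b}_{k+1})^2 .
\]
One repetition is a {\em period}. To execute a letter, move the state and the clock along the current velocity, forwards or backwards, until the corresponding field vanishes. Then continue for the delay and flip the spin. All flip times are thereby linear functions of the initial state and the delays.

A field depends only on the flips of its neighbours. If flips of neighbours turn out to occur in the order of the word, further apart than the delays, the result is therefore a true solution of (\ref{eq:chain}). For small $\varepsilon_j$, each field then has modulus at least half the time to its nearest zero.

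\head{Lemma 1.} {\em Fix $K$, let $n$ be large, and put $h=n^{K-1}$. There are couplings $0<\varepsilon_j\le1/n$ and integers $n\le n_j\lesssim n$ for $1\le j<K$, and a bounded state $z_K$ with $\zeta_j=0>\xi_j$, with the following properties. Constants depend only on $K$.}

(i) {\em Start from $\rho hz_K$ with $\rho\ge Cn^2$, and let all delays be $1/2$. For $c\rho$ periods, flips of neighbours occur in the order of the word and at least $\rho/4$ apart. No flip occurs before time $\rho/2$, successive flips on level $1$ are $O(\rho)$ apart, and periods last at least $\rho h$.}

(ii) {\em Change one delay by $1$, or the initial state by a unit vector. Then the time of any flip in the first $I$ periods changes by $O(n+I)$. The time between two flips in the same or in consecutive periods changes by $O(n)$.}

\head{Proof.} Consider the first $k$ levels, with $\varepsilon_kb_{k+1}$ replaced by a constant bias $\beta$. Let ${\bf v}^\beta$ be their velocity at the initial spins. Define $U_j$ by $\zeta_j=-U_j-\varepsilon_{j-1}U_{j-1}$, so that $\dot U_j=a_j$. The energy
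\[
E^\beta=\sum_{j\le k}(a_j\xi_j+b_j\zeta_j)-\beta U_k
\]
is constant between flips. A flip raises it by twice the delay times the speed of the field.

Moving along the velocity between letters alters no flip time. We therefore let periods begin and end on the section $\Sigma_k=\{\zeta_k=0\}$. Without delays a period is a linear map $L^\beta$ of $\Sigma_k$, with duration $D^\beta(z)$. Let $Q=-\xi_k$, and let ${\bf e}$ be the unit vector of $\xi_k$. The {\em gaps} of level $j$ are the times between its successive zero crossings, starting from the zero of $\zeta_j$. Its {\em offsets} are the time differences between the crossing of a letter ${\sf b}_{j+1}$ and that of the last ${\sf b}_j$ before it in the word.

By induction on $k$ we construct two norms $\|\cdot\|_\chi$ on $\Sigma_k$, labelled by $\chi\in\{1,n\}$. We also construct a vector $z_k$ with $\zeta=0$ and $\|z_k\|_n\lesssim1$, and a number $c_k=4+O(1/n)$. They satisfy (a)--(d) below whenever $n|\beta|$ is less than a small constant.

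(a) In both norms $L^\beta$ is bounded, $\|{\bf e}\|\lesssim\chi$, the energy and all flip times in a period are $O(\|z\|)$, and
\[
|U_k|+|D^\beta-c_kE^\beta|\lesssim\|z\|/(n\chi).
\]
Moreover $\|z\|_1\lesssim n|z|$.

(b) $\|L^\beta-L^0\|_n\lesssim n|\beta|+1/n$. The eigenvalues of $L^\beta$ include $1$, are simple and separated by a constant, and have the form $e^{i\psi}$ with $|\psi|\le3^{k-K}$.

By Lagrange interpolation, (a) and (b) bound the spectral projections, and hence all powers, of $L^\beta$ in both norms. Let ${\cal T}_k$ be the torus of real vectors obtained from $z_k$ by rotating the phases of its components in the non-real eigenspaces of $L^0$. In the norm $\|\cdot\|_n$, an orbit of $L^\beta$ that starts within $\varrho$ of ${\cal T}_k$ stays within $O(\varrho+n|\beta|+1/n)$ of it.

(c) Within a constant $\|\cdot\|_n$-distance of ${\cal T}_k$, the gaps of level $j$ lie between $n^{j-k}$ and $O(n^{j-k})$, and its offsets have modulus at most $n^{j-k}/2$. By linearity, both are $O(n^{j-k}\|z\|_n)$ for all $z$.

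(d) A unit delay at one letter changes the final state of a period by $O(n)$ in $\|\cdot\|_1$, its flip times by $O(n)$, and its duration and final energy by $O(1)$. A delay $1/2$ at every letter changes the final state by $O(n^{k+1})$ in $\|\cdot\|_n$, the duration and energy by $O(n^{k-1})$, and the gaps and offsets of level $j$ by $O(n^{j+1})$.

For $k=1$ take both norms equal to $|Q|$, and let $z_1$ have $Q=2$. Then $L^\beta=1$, $E^\beta=Q$, $U_1=0$ and $D^\beta=4Q/(1-\beta^2)$, and (a)--(d) hold.

{\em Choice of the next level.} Take a small constant $\delta_0$. By Dirichlet's approximation theorem there is a constant $i_0$ such that any $4k$ numbers of modulus one have a common power $i\le i_0$ that brings them all within $\delta_0$ of $1$. Put $\varepsilon=\varepsilon_k=\delta_0/(i_0n)$, and write $\pm$ for the biases $\pm\varepsilon$. Apply the theorem to the eigenvalues of $(L^\pm)^n$, and set $n_k=1+in$. Then, in $\|\cdot\|_n$,
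\be\label{eq:P}
P:=(L^-)^{n_k}(L^+)^{n_k}=(L^0)^2+O(\delta_0),
\ee
with a constant independent of $\delta_0$. Let $m=n_kc_k$ and $\theta=2\varepsilon m\in[7\delta_0/i_0,\,9\delta_0]$.

Now let $\beta$ and $Q$ refer to level $k+1$. For a point of $\Sigma_{k+1}$, write the state of the first $k$ levels as $z^\circ+\phi{\bf v}^+$ with $z^\circ\in\Sigma_k$, and put $W=2Q-mE^+(z^\circ)$. Here $\phi$ is the relative phase of the two cycles, and $W$ the mismatch of their periods. We use the coordinates $(z^\circ,\phi,W)$ and set
\[
\|z\|_\chi=|Q|+\chi\big(\|z^\circ\|_\chi+|\phi|+|W|\big),\qquad z_{k+1}=(z_k/n,0,0).
\]
Errors will be measured by $R=|\beta Q|+(|\phi|+|W|)/n+\|z^\circ\|_\chi/\chi$.

{\em The period map.} By (a), the first block $\Pi_k^{\,n_k}$ lasts $B=mE^++O(\|z^\circ\|/\chi)$. The spin $a_{k+1}$ flips at time $\tau=Q/(1+\beta)$. If $b_{k+1}$ flips at time $t_1$, the new phase is $\phi_1=\phi+t_1-B$. Since $U_{k+1}=-\varepsilon U_k$ at times $0$ and $t_1$,
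\[
t_1-2\tau=\varepsilon(\phi_1-\phi)+O\big(\varepsilon\|z^\circ\|/(n\chi)\big).
\]
The new amplitude is $Q_1=(1+\beta)(t_1-\tau)$. We now change the bias, using ${\bf v}^+={\bf v}^-+2\varepsilon{\bf e}$ and $E^-=E^++2\varepsilon U_k$. With $W_1=2Q_1-mE^-$ this gives
\[
\phi_1=\phi+W+O(R),\qquad W_1=W+\theta\phi_1+O(R),\qquad z_1^\circ=(L^+)^{n_k}z^\circ+2\varepsilon\phi_1{\bf e}.
\]
The second half of the period is the same computation with the biases reversed:
\[
\phi_2=\phi_1+W_1+O(R),\qquad W_2=W_1-\theta\phi_2+O(R),\qquad z_2^\circ=(L^-)^{n_k}z_1^\circ-2\varepsilon\phi_2{\bf e}.
\]
Up to errors $O(\|z\|/(n\chi))$, the amplitude $Q$ is unchanged, $U_{k+1}$ vanishes on the section, the duration is $4Q$, and the energy is $Q+E^+=(1+2/m)Q$. Also $\chi R\lesssim\|z\|$ and $n|E^+|\lesssim|Q|+|W|$. The latter bounds the starting times of the inner periods, and hence all flip times. This proves (a), with $c_{k+1}=4/(1+2/m)$.

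{\em The spectrum.} For $\chi=n$ we have $nR\lesssim(n|\beta|+1/n)\|z\|$. The new period map is therefore within $O(n|\beta|+1/n)$ of a bounded block-triangular map ${\cal L}$ that does not depend on $\beta$. The map ${\cal L}$ acts as $P$ on the invariant subspace $\phi=W=0$, and it acts on $(\phi,W)$ by
\[
\begin{pmatrix}1+\theta&2+\theta\\-\theta^2&1-\theta-\theta^2\end{pmatrix}.
\]
This matrix has determinant $1$ and trace $2-\theta^2$. Its eigenvalues are $e^{\pm i\psi}$ with $\psi$ of order $\theta$. By (\ref{eq:P}), the eigenvalues of $P$ are simple and within $O(\delta_0)$ of those of $(L^0)^2$, and the one near $1$ is real. For small $\delta_0$, the eigenvalues of ${\cal L}$ are thus separated by a constant. The same holds for the period map once $n|\beta|$ is small enough.

To see that they lie on the unit circle we use the standard symplectic argument \cite{arnold}. In terms of the intercept $\tilde z=z-t\dot z$, flipping spin $l$ adds a multiple of $\tilde z_l\,{\cal J}e_l$. Here ${\cal J}$ is the invertible antisymmetric coupling matrix of the first $k+1$ levels. This map is symplectic. The product over a period fixes the initial velocity, and it induces the period map on the quotient by that vector. The spectrum of the period map is therefore invariant under $\lambda\mapsto1/\bar\lambda$.

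Each eigenvalue is much closer to the circle than to any other eigenvalue, except possibly the real one. Each of these must be its own reflection, and then so must the real one, which equals $1$. The arguments are at most $2\cdot3^{k-K}+O(\delta_0)$. This proves (b).

{\em The order of flips.} The spectral projections at $\beta=0$ are within $O(1/n)$ of those of ${\cal L}$. On ${\cal T}_{k+1}$, therefore, $n\phi$ and $nW$ are $O(1/n)$, and $nz^\circ$ is within $O(\delta_0)$ of ${\cal T}_k$. Take a small enough neighbourhood of ${\cal T}_{k+1}$ and small enough $n|\beta|$. Then $|\phi_1|,|\phi_2|\le1/(2n)$, and $n$ times the inner state is within $O(\delta_0)$ of ${\cal T}_k$ at the start of every inner period. The constants multiplying $\delta_0$ depend only on the first $k$ levels, so (c) applies to all inner periods. The gaps of level $k+1$ equal $mE^+/2+o(1)\ge2-o(1)$, because an inner period lasts at least $4/n$. This proves (c).

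{\em Delays.} A unit delay at an inner letter changes the subsequent inner states by $O(n)$ in $\|\cdot\|_1$, and their energy by $O(1)$. By (a), each later inner period changes in duration by $O(1)$. The formulae above then show that $z^\circ,\phi,W$ change by $O(n)$, while $Q$ and $t_1$ change by $O(1)$. The same bounds hold for a delay on level $k+1$, and they persist through the rest of the period.

If all delays are $1/2$, an inner period becomes $z\mapsto L^\pm z+{\bf d}$, where $\|{\bf d}\|_n\lesssim n^{k+1}$ and $|E^\pm({\bf d})|\lesssim n^{k-1}$. Since $E^\pm$ is invariant under $L^\pm$ and $E^\pm(z_k)\gtrsim1$, the component of ${\bf d}$ along the fixed vector is $O(n^{k-1})$. The other components give geometric sums. After $i$ inner periods the state has thus changed by
\be\label{eq:drift}
O(i\,n^{k-1}+n^{k+1})\quad\text{in }\|\cdot\|_n .
\ee
Over a block the energy changes by $O(n^k)$, so $B$ changes by $O(n^{k+1})$. Hence $z^\circ,\phi,W$ change by $O(n^{k+1})$, and $Q,t_1$ by $O(n^k)$. With the last sentence of (c), this gives (d) and completes the induction.

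Finally take $k=K$ and $\beta=0$. By (\ref{eq:drift}), the state divided by $\rho h$ stays in the neighbourhood in (c) for $c\rho$ periods. Up to errors $O(n^{j+1})$, the gaps of level $j$ are then between $\rho n^{j-1}$ and $O(\rho n^{j-1})$, and its offsets are at most $\rho n^{j-1}/2$. This is (i). After either perturbation in (ii), the section states differ by $O(n)$ in $\|\cdot\|_1$ and the energies by $O(1)$. By (a), each duration changes by $O(1)$, and times within a period change by $O(n)$. This is (ii). \hfill$\square$

\medskip
The players have to reach the state $\rho hz_K$ from uniform strategies. As a first step we need a small game, a {\em starter}, in which a costly option is used for a long time and then abandoned.

In what follows a pure strategy is a list of components, mostly spins ($\pm1$) and bits ($0$ or $1$). Payoffs are additive in each player's components, so the logit rule samples the components independently. A spin with field $\xi$ has mean $\tanh\xi$, and the field of a bit is its log-odds. A bar denotes a batch mean.

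\head{Lemma 2.} {\em Let $\omega>0$ be a small constant, $\Lambda_0$ large, and $\iota=\Lambda_0^{-6}$. Let $X$ hold a spin $g$, and let $Y$ hold a spin $f$ and a bit $s$. Suppose that $Y$ pays $\omega g(f+s)$ to $X$. Suppose also that $s=1$ costs $Y$ a further amount in $[\iota,3\iota]$, which may depend on $X$'s other components. Then, with probability bounded below uniformly in $N$ and $\Lambda_0$,
\[
\Lambda_0\le\iota\sum_{t<\Lambda_0^{18}}\bar s_t\le\Lambda_0^{12},
\]
and the field of $s$ is below $-\Lambda_0$ for all $t\ge\Lambda_0^{18}$. The same holds jointly for two starters in one game.}

\head{Proof.} The fields of $g,f,s$ are $\xi$, $\zeta$ and $\zeta-\Theta$. Their increments are $\Delta\xi=\omega(\bar f+\bar s)$, $\Delta\zeta=-\omega\bar g$ and $\Delta\Theta\in[\iota,3\iota]$. Let
\[
\Phi=\ln2\cosh\xi+\ln2\cosh\zeta+\ln(1+e^{\zeta-\Theta}),
\]
which is comparable to $1+|\xi|+|\zeta|$. Let $G=\partial_\xi\Phi$ and $F=\partial_\zeta\Phi$, and let $G'=1-G^2$ and $F'$ be the second derivatives. The noise variances are $G'/N$ and $F'/N$. For $|\zeta|\ge2$, $F$ has the sign of $\zeta$ and $0.8\le|F|\le2$. At fixed $\Theta$, Taylor expansion gives the conditional drifts
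\begin{align}
\E\Delta\Phi&=\tfrac12\omega^2(1+O(\omega))\,(G'F^2+F'G^2+2G'F'/N),\label{eq:d1}\\
\E\Delta(GF)&=\omega(G'F^2-F'G^2)+O(\omega^2)(G'+F'G^2),\label{eq:d2}\\
\E\Delta(G\zeta)&=\omega(G'F\zeta-G^2)+O(\omega^2)\,G'(1+|\zeta|).\label{eq:d3}
\end{align}
In addition $\E(\Delta\Phi)^2\lesssim\E\Delta\Phi$. Raising $\Theta$ does not lower $\Phi+\Theta$, so $e^{-c(\Phi+\Theta)}$ is a supermartingale for a small constant $c$.

The function $\tilde\Phi=\Phi+\omega GF$ decreases in $\Theta$. By (\ref{eq:d1}) and (\ref{eq:d2}) its drift is $\lesssim G'$. Since $G'\Phi\lesssim G'|\zeta|+1$, Eq.~(\ref{eq:d3}) shows that $\tilde\Phi^2-CG\zeta$ has drift bounded above for large $C$. Hence $\E\Phi_t^2\lesssim t$, and $\max_{t'\le t}\Phi_{t'}$ exceeds a level $l$ with probability $O(t/l^2)$. Summing over dyadic times, $\Phi_t\le\iota t/2$ for all $t\ge\iota^{-3}$, except with probability $O(\iota)$. This gives the claim about the field of $s$. The upper bound on the sum is trivial.

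For the lower bound, note first that $\Phi$ exceeds any given constant after a bounded time, with probability bounded below uniformly in $N$. Over such a time $\Theta=o(1)$. For $N=\infty$ and $\Theta=0$, $\Phi$ increases to infinity by (\ref{eq:d1}), because it does not start at its minimum. Large $N$ follows by continuity. For the finitely many remaining $N$, use a long run of $g=1$. This argument applies to two starters at once, and all further steps have conditional probability close to one.

For a large constant $C_0$ and $C_0\le\Phi\le\Lambda_0^2$, Eqs.~(\ref{eq:d1}) and (\ref{eq:d3}) show that $\Phi^2-\omega G\zeta/10$ has drift at least $\omega^2/20$. Thus $\Phi$ leaves this range in mean time $O(\Lambda_0^4)$. If it starts far enough above $C_0$, the supermartingale shows that with high probability it leaves at the top. For the same reason it then stays above $\Lambda_0^2/2$ until $t_1=10\Lambda_0/\iota$, since $\Theta\le30\Lambda_0$ up to that time.

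On this time interval (\ref{eq:d3}) gives $\E\sum G'\lesssim t_1/\Lambda_0^2$. The function $-G\Lambda_0\tanh(\zeta/\Lambda_0)$ has drift at least $c\,{\bf 1}\{|\zeta|\le31\Lambda_0\}-O(\Lambda_0G')$. So with high probability only $o(t_1)$ steps have $|\zeta|\le31\Lambda_0$. Also $\sum_{t<t_1}F=o(t_1)$ with high probability, because $\xi$ has drift $\omega F$ and size $O(\sqrt{t_1})$. As $F\le-0.8$ for $\zeta\le-2$ and $F\le2$ everywhere, at least $t_1/4$ steps have $\zeta>31\Lambda_0$. In those steps the field of $s$ exceeds $\Lambda_0$, and the lower bound follows. \hfill$\square$

\head{Proof of Theorem 2.} Let $\rho_0=\max(1,T/N)^{1/3}$, $b=1122$ and $K=\lceil5b/\delta\rceil$. Put $n=\lfloor(T/\rho_0^2)^{1/(K-1+b)}\rfloor$ and $h=n^{K-1}$. Then $T$ is comparable to $h\rho_0^2n^b$, $h\gtrsim\rho_0n^{-b}$, and $T^c\le n\le T^{1/K}$. We use the scales
\[
\kappa=n^{-234},\quad\gamma=n^{-400},\quad\ell=n/\gamma,\quad\nu=\frac1{h\rho_0n^{561}},\quad\mu=\frac{\nu}{\rho_0n^{403}},\quad M=\frac{h\rho_0}{n^{3b}} .
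\]
The exponents are not optimised. What matters is that they do not depend on $K$.

{\em The game.} There are two copies of the chain. Player $X$ holds the spins $a_j$ of the first and $b'_j$ of the second, and $Y$ holds the others. A player's $2K$ chain spins form a single component, which has one further value, {\em idle}, in which they all count as zero. Let $\alpha$ and $\alpha'$ indicate that $X$ and $Y$, respectively, are active. Their fields are the log-odds of being active. Player $X$ also holds bits $k,d'$, and $Y$ holds a bit $d$. Finally there are two starters: $(g,f,s)$ with $\Lambda_0=n^{13}$, and $(g',f',s')$ with $\Lambda_0=n$ and the roles of the players exchanged. The payoff to $X$ is
\begin{align*}
&\gamma\sum_j\big[a_j(b_j+\varepsilon_jb_{j+1})-a'_j(b'_j+\varepsilon_jb'_{j+1})\big]\\
&+\mu k+\kappa d\,(4-8k+\alpha+d')-\kappa d'\alpha'\\
&+\omega g(f+s)+\iota s\big(3-k-\tfrac1{100}(\alpha+d')\big)-\omega g'(f'+s')-\iota's'(3-d-\alpha'),
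\end{align*}
together with one more transfer, which we call loading.

To define it let $z^*=hz_K+{\bf v}^0/4$. Then $\rho z^*$ is the state at time $\rho/4$ in Lemma 1(i), and its fields have the signs of the initial spins. Let $Z=O(h)$ be the sum of the moduli of the fields of $z^*$. An active player facing an idle one receives $\gamma\nu(\sum_l\sigma_lz^*_l-Z)$, where $\sigma_l$ runs over that player's chain spins.

For small $\omega$ all payoffs lie in $[-\Gamma,\Gamma]$. After adding a dummy bit for $Y$, each player has $p=32(4^K+1)$ strategies. We measure chain fields in units of $\gamma$, so that an active spin has mean $\tanh\gamma\xi$.

Suppose an option trails in valuation by $n/4$. By Markov's inequality its batch frequency is at most $e^{-n/10}$, except with probability $O(e^{-n/10})$. This holds uniformly in $N$, and such errors are negligible over $T$ steps. We accordingly call a bit on if its field exceeds $n/4$, and off if it is below $-n/4$.

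{\em Loading.} We work on the event in Lemma 2, which has probability bounded below. At time $1/\kappa$ the field of $k$ is $-\Lambda$, those of $\alpha,d'$ are $-\Lambda/100$, and those of $d,\alpha'$ are $-\Lambda'$, all up to $O(1)$. Here $n^{13}\le\Lambda\le n^{156}$ and $n\le\Lambda'\le n^{12}$. From then on $s$ and $s'$ are off.

Both players are now idle, so the fields of each chain equal $\nu tz^*+O(1/\kappa)$. The subtraction of $Z$ ensures that loading changes the fields of $\alpha,\alpha'$ by only $O(1)$. The field of $k$ rises at rate $\mu$, so $k$ turns on at time $(\Lambda+O(n))/\mu$. The field of $d$ falls at rate $4\kappa$ before this time and rises at that rate afterwards. It returns to $-n/2$ at a time $t_0=(2\Lambda+O(n))/\mu$. Put $\rho=\nu t_0$, which lies between $\rho_0n^{416}$ and $\rho_0n^{560}$.

Consider the next $\Lambda/(10\kappa)$ steps. The bit $k$ stays on, since its field starts at $\Lambda-O(n)$ and falls at rate at most $8\kappa$. The field of $d$ rises at rate at least $2\kappa$, so $d$ is on after $O(n/\kappa)$ steps. The fields of $\alpha$ and $d'$ then rise at rates $\kappa$ and $\kappa(1-\alpha')$. The bit $d'$ turns on within $\Lambda/(50\kappa)$ steps, before $\alpha'$ ceases to be off, and it stays on. From then on the field of $\alpha'$ rises at rate $\kappa$.

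This stage lasts less than $1/\gamma$ steps. At its end the fields of $\alpha$ and $\alpha'$ exceed $\Lambda/20$, and both chains are in the state $\rho z^*+O(\ell)$. The terms proportional to $\kappa$ can never lower these two fields again.

{\em Running the chains.} Reset the clock, put $M_t=1+t/\rho$, and consider $t\le M\rho$. This covers at most $M/h+1=o(\rho)$ periods of the reference solution in Lemma 1(i). We represent each chain by an exact solution of (\ref{eq:chain}), as follows. Around each zero $\hat t$ of a field, open a window of half-width $\ell$. When it closes, choose the flip time so that the time integral of the ideal spin equals the sum of the batch means of the real one. Flips whose windows have not yet closed are given delay $1/2$.

We stop if the field of $\alpha$ or $\alpha'$ falls below $n$, or if flips of neighbours cease to be in order and $\rho/8$ apart. Until then each spin has its ideal value outside its windows, and $O(M_t)$ windows have opened by time $t$. Inside a window the neighbours are constant. The real field is therefore $v(t-\hat t)$ with $1/2\le|v|\le2$, up to negligible errors, and $\hat t$ is known before the window opens.

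By Poisson summation, $\sum_{t\in\mathbb Z}\gamma|v|\,{\rm sech}^2\gamma v(t-\hat t)=2+O(e^{-1/\gamma})$. Integrating in $\hat t$ from the midpoint of a window $[t_-,t_+)$ gives
\[
\sum_{t=t_-}^{t_+-1}\tanh\gamma|v|(t-\hat t)=\int_{t_-}^{t_+}{\rm sgn}\big(t-\hat t-\tfrac12\big)\,dt+O(e^{-n/2}).
\]
Up to negligible errors, each delay is thus $1/2$ plus a sum of $O(\ell)$ martingale differences, each an average of $N$ bounded independent variables.

Apply the Azuma--Hoeffding inequality to the flip times and their differences. These are linear functions of the delays, and Lemma 1(ii) bounds their coefficients. A union bound shows that, with probability $1-o(1)$, the following holds at all $t$ up to the stopping time. Let
\[
B_t=\ell+n\sqrt{\ell M_t/N},
\]
where the term $\ell$ covers the initial error and the windows still open. Then times between successive flips of neighbours differ from the reference by $O(nB_t)$. Flip times up to the current period differ from it by $O((n+M_t/h)B_t)$.

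Since $1/N\le\rho_0^3/T$, we have $M/N\le\rho_0^2n^{-4b}$. Consequently $B_t=o(\rho/n)$ and $B_t=o(h)$. The first estimate shows that the order of flips is never lost.

It remains to show that the players stay active. Between two zeros of a field, its velocity has total variation $O(1)$. The fields therefore also differ from the reference by $O((n+M_t/h)B_t)$. Each player holds the fields $\xi$ of one chain and the fields $\zeta$ of the other, which is the reason for using two copies. Up to this error, the sum of the moduli of a player's fields is at least the reference energy, and this is at least $\rho Z+cM_t-O(1)$. Meanwhile the loading term raises the valuation of being idle by only $O(\gamma\nu ht)=o(\gamma M_t)$. The fields of $\alpha$ and $\alpha'$ are therefore at least
\be\label{eq:active}
\Lambda/20+\tfrac12c\gamma M_t-O\big(\gamma(n+M_t/h)B_t\big)\ge\Lambda/20+\tfrac14c\gamma M_t-O(n^6).
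\ee
Here we used $B_t=o(h)$ and $\gamma nB_t\le n^2+n^{5/2}\sqrt{\gamma M_t}$. Since $\Lambda\ge n^{13}$, the process is not stopped.

{\em The gap.} At the end of this run, consider for each player the active strategy with all bits zero and all spins aligned with their fields. By the estimates leading to (\ref{eq:active}), the chain and loading terms contribute at least $c\gamma M/4-O(n^6)$ to its valuation. All other terms contribute non-negatively, except that $\mu k$ costs $Y$ a total of $O(\Lambda)$. As $K\ge5b$, we have $\gamma M\gg\Lambda$. Hence $H\gtrsim\gamma M$ with probability bounded below.

The total time used is at most $3t_0\le h\rho_0^2n^b\le T$. Since $H$ is a non-negative submartingale, its expectation at time $T$ is also $\gtrsim\gamma M$. By (\ref{eq:H}), for large $T$,
\[
\E\,{\cal G}_T\ge c\,\gamma M/T\ge n^{-5b}/\rho_0\ge T^{-\delta}/\rho_0 .
\]
This is the claim. \hfill$\square$

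\medskip
In summary, the batch size governs the worst-case speed of logit learning in zero-sum games. For on-line learning, $N=1$, the total regret is of order at most $T^{2/3}$ up to a logarithm. No smaller exponent holds uniformly over games of every size, even if the prefactor may depend on the size in any way. For noise-free learning no exponent below one holds in this sense. The two theorems can also be applied to the same game. Players who observe each other's mixed strategies exactly may have a gap of $T^{-\delta}$, while players who observe a single move per step have an expected gap of $O((\ln T/T)^{1/3})$.

These statements concern time averages and learning without memory loss. The slow games depend on $N$ and $T$, so we have not determined the slowest asymptotic rate in one fixed game, nor the rate in a typical game. Their mechanism does give intrinsic noise a second role alongside the one found in \cite{galla}. The noise that sustains oscillations near an equilibrium also limits how long rapid cycling can keep the average play away from it.

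\end{document}
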